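# Almost convexity modulo a symmetry group: existence of optimal controls and Gelfand pairs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We extend almost convexity to autonomous lagrangians invariant under a closed connected group $G$ of isometries of a complete Riemannian manifold, by allowing non-convexity along the orbits. If the orbits are commutative spaces (Gelfand pairs), then, for Borel data, existence of a relaxed solution implies existence of a true solution. If $G$ is not transitive and some orbit is not commutative, existence fails for a smooth superlinear lagrangian in this class.

**Key–Words:** Optimal control, non-convex integrals, almost convexity, Liapunov theorem, Gelfand pairs

## 1 Introduction

When an optimal control problem is not convex, its relaxed solutions may mix several velocities at once. To prove existence, one must then remove the mixing without changing the cost or the final state. We study when a symmetry of the problem makes this possible.

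Let $M$ be a connected complete Riemannian manifold of dimension $n$, for instance $\mathbb R^n$. The problem $(\mathcal{OCP})$ is to minimize
$$J(x,u):=\int_a^b f_0(x,u)\,dt,\qquad f_0\ge0,$$
under the constraints
$$x'=A_0(x)+B_0(x)u,\quad u\in U(x)\subset\mathbb R^m,\quad x\in\Omega\subset M,\quad x(a)=A,\quad x(b)=B .$$
Its lagrangian is
$$L(s,v):=\inf\{f_0(s,u):\ u\in U(s),\ A_0(s)+B_0(s)u=v\},\tag{1}$$
with $L=\infty$ for $s\notin\Omega$. Let $L^{**}(s,\cdot)$ be the bipolar of $L(s,\cdot)$. On the class $\mathcal X_{A,B}$ of absolutely continuous curves $[a,b]\to M$ from $A$ to $B$, put
$$I(x):=\int_a^bL(x,x')\,dt,\qquad I_c(x):=\int_a^bL^{**}(x,x')\,dt .$$

Almost convexity was introduced by Cellina and Ornelas [7], adapted to lagrangians by Carlota and Ornelas [5], and applied to $(\mathcal{OCP})$ by Carlota and Chá [4]. It permits the mixing of velocities which lie on one ray. Such mixing can be removed by a reparametrization, because the problem is invariant under translations of time. The condition is restrictive in the presence of a drift. If $A_0(s)$ is not in the range of $B_0(s)$, then a ray contains at most one admissible velocity, and almost convexity reduces to $L(s,\cdot)=L^{**}(s,\cdot)$.

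This suggests a question which, to our knowledge, has not been asked: *which symmetries of the state space can do what time translations do in [4], [5], [7]?*

Let $G$ be a closed connected group of isometries which preserves $L$. We call $L$ *almost convex modulo $G$* if the velocities to be mixed lie on one ray up to vectors tangent to the orbit, subject to a mild bound (Definition 1). For Borel $L$ and $L^{**}$, and for non-transitive $G$, the answer is:

> *Almost convexity modulo $G$ always turns relaxed solutions into true solutions if and only if the orbits of $G$ are commutative spaces.*

Sufficiency also holds for transitive $G$, where we make no claim of necessity. The condition concerns the action, and not only the group or its orbits as sets. The group $SO(n)$, $n\geq 3$, is not abelian, but its orbits in $\mathbb R^n$ are commutative. The groups $U(2)$ and $SU(2)$ have the same orbits in $\mathbb R^4$; existence holds for the first and fails for the second.

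Besides [4], [5], [7], the closest earlier results rest on the Liapunov convexity theorem. They treat systems linear in the state (Neustadt [13]; see also [8, Ch. 16]), concave dependence on the state (Cellina and Colombo [6]; see also Bressan and Piccoli [3]), and bilinear systems with commuting matrices (Sussmann [15]). Symmetry has also been used to reduce relaxed problems and recover their trajectories [2]. We know of no earlier link between existence theory and Gelfand pairs.

We proceed as follows.

*Step 1.* Adjoin time and cost to the state, and seek the true trajectory in the form $g(\cdot)\,y(\phi(\cdot))$. Here $y$ is the relaxed trajectory, $\phi$ is monotone, and $g$ is a loop in the symmetry group.

*Step 2.* Construct the loop when the mixing directions and their simultaneous brackets span a Lie algebra.

*Step 3.* Otherwise, use commutativity to pass to a smaller group, and repeat.

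*Step 4.* On a non-commutative orbit, construct an optimal relaxed arc whose cost no true trajectory attains.

Step 2 combines two classical devices: needle variations of commutator type, as in the Goh condition [1, Ch. 20], and chattering with a fixed point argument [17]. The arc in Step 4 is modelled on singular extremals satisfying the strengthened generalized Legendre condition [1, Ch. 20].

Section 2 contains the definitions, section 3 the hypotheses and auxiliary results, section 4 the main results, and section 5 examples.

## 2 The Lagrange problem with a symmetry group

Throughout, $G$ is a closed connected group of isometries of $M$.

**Definition 1** *A function $L:TM\to[0,\infty]$ is almost convex modulo $G$ if there is a continuous $\kappa:M\to[1,\infty)$ with the following property. Whenever $L^{**}(s,v)<L(s,v)$, there are finitely many $v_i\in T_sM$ and $\alpha_i>0$, with $\sum\alpha_i=1$, such that*
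$$v=\sum\alpha_iv_i,\qquad L^{**}(s,v)=\sum\alpha_iL(s,v_i),\tag{2}$$
$$v_i\in[0,\infty)\,v+T_s(Gs),\tag{3}$$
$$\sum\alpha_i|v_i|\le\kappa(s)\big(1+|v|+L^{**}(s,v)\big).\tag{4}$$

By Carathéodory's theorem, $n+3$ terms suffice. The bound (4) is automatic if $L\ge c_1+c_2|v|$ with $c_2>0$. It is also automatic if $G$ is trivial, and then Definition 1 is the almost convexity of [4], [5].

We call $L$ *superlinear* if $L(s,v)\ge\theta(|v|)$ with $\theta(r)/r\to\infty$ as $r\to\infty$. For such an $L$ which is lower semicontinuous (lsc), we use three classical facts [8], [10]: $L^{**}$ is lsc, a decomposition (2) exists wherever $L^{**}<\infty$, and $I_c$ attains its infimum.

**Definition 2** *Let $H$ be a compact subgroup of a Lie group $\Gamma$, possibly disconnected. The space $\Gamma/H$ is commutative if any two smooth $\Gamma$-invariant functions on $T^*(\Gamma/H)$ Poisson commute.*

For connected $\Gamma$, this is equivalent to commutativity of the algebra of invariant differential operators, that is, to $(\Gamma,H)$ being a Gelfand pair (Rybnikov [14]; see [16]). Examples are abelian groups, Riemannian symmetric spaces and the spheres $U(k)/U(k-1)$; see [18] for the classification. Our proofs use only Definition 2, which we now put in algebraic form.

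Let $\mathfrak g,\mathfrak h$ be the Lie algebras of $\Gamma,H$. For $p\in\mathfrak g^*$ put $\omega_p(X,Y):=p([X,Y])$. The kernel of $\omega_p$ is the Lie algebra $\mathfrak g_p$ of the coadjoint stabilizer $\Gamma_p$. Write $H_p:=H\cap\Gamma_p$, with Lie algebra $\mathfrak h_p$.

Identify $\mathfrak g^*$ with $\mathfrak g$ by an $H$-invariant inner product. Let $\mathfrak m:=\mathfrak h^\perp$, and let $\bar X$ be the $\mathfrak m$-component of $X$. For $p\in\mathfrak m$, let
$$S_p:=\mathfrak m\cap[\mathfrak h,p]^\perp$$
be the normal space of the orbit $Hp$ in $\mathfrak m$. Since $\omega_p(Z,X)=-\langle[Z,p],X\rangle$ for $Z\in\mathfrak h$, the $\omega_p$-orthogonal of $\mathfrak h$ is $\mathfrak h\oplus S_p$. Taking orthogonals again gives, for $X\in\mathfrak h\oplus S_p$,
$$X\in\mathfrak h+\mathfrak g_p\iff\omega_p(X,S_p)=0.\tag{5}$$

Invariant functions on $T^*(\Gamma/H)$ correspond to $H$-invariant functions on $\mathfrak m$, with bracket $\pm\omega_p(\nabla F_1,\nabla F_2)$ [16]. By the slice theorem, their gradients at $p$ are exactly the $H_p$-fixed vectors of $S_p$. So $\Gamma/H$ is commutative if and only if, for every $p$ vanishing on $\mathfrak h$,
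$$\omega_p(X,Y)=0\quad\text{whenever }\omega_p(\mathfrak h,X)=\omega_p(\mathfrak h,Y)=0\text{ and }H_p\text{ fixes }X,Y\text{ modulo }\mathfrak h.\tag{6}$$
Averaging over $H_p$ shows that it is then enough for $X$ alone to be fixed.

If $\Gamma/H$ is commutative and $H'\supset H$ is compact, then $\Gamma/H'$ is commutative. To see this, use an $H'$-invariant inner product and extend invariant functions from $\mathfrak h'^\perp$ to $\mathfrak h^\perp$ by orthogonal projection.

## 3 Basic Hypotheses and auxiliary results

The Basic Hypotheses on $L:TM\to[0,\infty]$ are:

- **(H1)** $L$ and $L^{**}$ are Borel functions;
- **(H2)** $L$ is $G$-invariant;
- **(H3)** $L$ is almost convex modulo $G$.

Commutativity will enter through the following proposition.

**Proposition 3** *Let $\Gamma/H$ be commutative and $p\in\mathfrak m$.*

*(i) The space $\Gamma_p/H_p$ is commutative.*

*(ii) Let $\xi\in\mathfrak g_p$ and $\mathfrak k:=\{Z\in\mathfrak h_p:[Z,\bar\xi]=0\}$. If $X\in\mathfrak g$ satisfies*
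$$\omega_p(\mathfrak h,X)=0,\qquad\omega_p(X,[Z,X])=0\quad\forall Z\in\mathfrak k,$$
*then $X\in\mathfrak h+\mathfrak g_p$.*

**Proof:** For $q\in S_p$ put $S_{p,q}:=S_p\cap[\mathfrak h_p,q]^\perp$. Let $\mathfrak n$ be a complement of $\mathfrak h_p$ in $\mathfrak h$. For $\varepsilon\ne0$,
$$[\mathfrak h,p+\varepsilon q]=[\mathfrak n,p+\varepsilon q]+[\mathfrak h_p,q].$$
The right side has constant dimension for $\varepsilon$ near $0$, including $0$, because $[\mathfrak h_p,q]\subset S_p$. Hence the orthogonal projection $\Pi_\varepsilon$ of $\mathfrak m$ onto $S_{p+\varepsilon q}$ satisfies $\Pi_\varepsilon=\Pi_0+O(\varepsilon)$, where $\Pi_0$ projects onto $S_{p,q}$.

For small $\varepsilon\neq0$, the point $p$ is the unique point of $Hp$ nearest to $p+\varepsilon q$. So $H_{p+\varepsilon q}=H_p\cap H_q$, and this group commutes with $\Pi_\varepsilon$.

(i) The map $X\mapsto\bar X$ identifies $\mathfrak g_p/\mathfrak h_p$, equivariantly under $H_p$, with a subspace $\mathfrak m'$ of $S_p$. Thus (6) for $\Gamma_p/H_p$ asks that $\omega_q(X,Y)=0$ whenever $q\in\mathfrak m'$, $X,Y\in\mathfrak g_p$, and $\bar X,\bar Y$ lie in $S_{p,q}$ and are fixed by $H_p\cap H_q$.

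Put $X_\varepsilon:=X-\bar X+\Pi_\varepsilon\bar X=X+O(\varepsilon)$, and define $Y_\varepsilon$ likewise. Apply (6) for $\Gamma/H$ at $p+\varepsilon q$. Since $X,Y\in\ker\omega_p$,
$$0=\omega_{p+\varepsilon q}(X_\varepsilon,Y_\varepsilon)=\varepsilon\,\omega_q(X,Y)+O(\varepsilon^2).$$
This proves (i).

(ii) First we show that
$$\omega_p(X,S_{p,X})=0\qquad\forall p\in\mathfrak m,\ \forall X\in S_p.\tag{7}$$
Take $q=X$ above. The vector $X$ belongs to $S_{p+\varepsilon X}$ and is fixed by $H_{p+\varepsilon X}$. Therefore $\omega_{p+\varepsilon X}(X,\Pi_\varepsilon Y)=0$ for every $Y\in\mathfrak m$. Letting $\varepsilon\to0$ gives (7).

Now take $X,\xi$ as in the statement and replace them by $\bar X,\bar\xi\in S_p$. The kernel of the restriction of $\omega_p$ to $S_p$ is $H_p$-invariant and contains $\xi$, so it contains $[\mathfrak h_p,\xi]$. Subtracting from $X$ its component in $[\mathfrak h_p,\xi]$ therefore changes neither the hypotheses nor, by (5), the conclusion. So assume $X\in S_{p,\xi}$. We have an orthogonal decomposition
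$$S_p=[\mathfrak h_p,\xi]\oplus[\mathfrak k,X]\oplus S'.$$
The form $\omega_p(X,\cdot)$ vanishes on the first summand, and by hypothesis on the second.

Take $q=\xi$. Then $\mathfrak h_{p+\varepsilon\xi}=\mathfrak k$, and $[\mathfrak k,\Pi_\varepsilon X]=\Pi_\varepsilon[\mathfrak k,X]$ has constant dimension for small $\varepsilon$. Hence $S_{p+\varepsilon\xi,\,\Pi_\varepsilon X}\to S'$. Applying (7) to $p+\varepsilon\xi$ and $\Pi_\varepsilon X$, and passing to the limit, gives $\omega_p(X,S')=0$. Now (5) applies. $\square$

For the rest of this section, $\Gamma$ is a closed group of isometries of a connected complete Riemannian manifold $E$, and $y:[a,b]\to E$ is absolutely continuous. For $X\in\mathfrak g$ put $X(y):=\frac d{dr}\big|_{r=0}\exp(rX)y$. Let $\mathcal C\subset TE$ be a $\Gamma$-invariant set which contains the zero vectors and is stable under multiplication by positive numbers.

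**Definition 4** *A $\Gamma$-splitting of $y$ is a finite family of measurable functions $\lambda_i:[a,b]\to[0,1]$ and $X_i:[a,b]\to\mathfrak g$ such that, a.e.,*
$$\sum\lambda_i=1,\qquad\sum X_i=0,\qquad w_i:=\lambda_iy'+X_i(y)\in\mathcal C,$$
*and each $|w_i|$ is integrable. Its span is the smallest subspace $W\subset\mathfrak g$ which contains all $X_i(t)$ and $[X_i(t),X_j(t)]$ for a.e. $t$.*

*The curve $y$ is correctable if, for every $\varepsilon>0$, there are a continuous nondecreasing surjection $\phi:[0,\ell]\to[a,b]$ and an absolutely continuous $z:[0,\ell]\to E$ with*
$$z'\in\mathcal C\ \text{a.e.},\qquad z(0)=y(a),\qquad z(\ell)=y(b),\qquad\sup\operatorname{dist}(z,y\circ\phi)<\varepsilon .$$

We do not require the $X_i$ to be integrable. They may fail to be so near singular orbits.

**Proposition 5** *If $y$ has a $\Gamma$-splitting whose span $W$ is a Lie subalgebra, then $y$ is correctable.*

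**Proof:** If $W=0$, take $z=y$. Otherwise let $K$ be the connected Lie subgroup with Lie algebra $W$, with its own Lie group topology and a complete Riemannian distance.

For an integrable $W$-valued function $\xi$ on an interval, let $g_\xi$ solve $g'=g\xi$ starting from the identity $e$. Let $\|\xi\|_*$ be the supremum norm of the primitive of $\xi$. Then
$$\sup\operatorname{dist}(g_\xi,g_\eta)\le C_R\|\xi-\eta\|_*\qquad\text{if }\|\xi\|_1,\|\eta\|_1\le R.\tag{8}$$
Indeed, $h:=g_\eta g_\xi^{-1}$ satisfies $h^{-1}h'=\mathrm{Ad}(g_\xi)(\eta-\xi)$. Integration by parts shows that the primitive $\zeta$ of this function is $O(\|\xi-\eta\|_*)$. The logarithmic derivative of $h\exp(-\zeta)$ is $O(|\zeta||\zeta'|)$, and (8) follows.

Discard $b$ and a null set, so that the relations of Definition 4 hold, and $X_i\in W$, at all remaining times. Partition these times into measurable sets $F_1,F_2,\dots$, on each of which the $|X_i|$, and the $1/\lambda_i$ where $\lambda_i>0$, are bounded. As $\dim W<\infty$, we may take $F_1$ so large that the span computed on $F_1$ alone is $W$.

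*(a) Relaxed loops which survive perturbation.* Let $V$ be the smallest subspace containing all $X_i(t)$ for a.e. $t\in F_1$, and put $X_i^1:=1_{F_1}X_i$. Choose distinct Lebesgue points $t_1,\dots,t_d\in F_1$ of the family $(X_i^1)$, and indices $i_k,j_k$, such that
$$Y_k:=X_{i_k}(t_k)\quad(k\le d'),\qquad Y_k:=[X_{i_k}(t_k),X_{j_k}(t_k)]\quad(d'<k\le d)$$
form a basis of $W$ whose first $d'$ elements form a basis of $V$.

For $\theta=(\theta',\theta'')\in[-1,1]^{d'}\times[-1,1]^{d-d'}$ and small $\varepsilon>0$, define $\xi_\theta$ as follows.

- For $k\le d'$, it equals $\theta_kX^1_{i_k}$ on $[t_k,t_k+\varepsilon)$.
- For $k>d'$, it equals $\theta_kX^1_{i_k},\ X^1_{j_k},\ -\theta_kX^1_{i_k},\ -X^1_{j_k}$ on four consecutive intervals of length $\varepsilon$ starting at $t_k$.
- Elsewhere it vanishes.

The map $\theta\mapsto\xi_\theta$ is affine, and $\|\xi_\theta\|_1=O(\varepsilon)$. Moreover,
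$$\log g_{\xi_\theta}(b)=\int\xi_\theta+\frac12\iint_{t<t'}[\xi_\theta(t),\xi_\theta(t')]\,dt\,dt'+O(\varepsilon^3).$$
Uniformly in $\theta$, the first term *belongs to $V$* and equals $\varepsilon\sum_{k\le d'}\theta_kY_k+o(\varepsilon)$. The second equals $\varepsilon^2\big(\sum_{k>d'}\theta_kY_k+Q(\theta')\big)+o(\varepsilon^2)$, with $Q$ quadratic.

Divide the first $d'$ coordinates by $\varepsilon$ and the others by $\varepsilon^2$. The resulting maps converge uniformly to $\theta\mapsto(\theta',\theta''+Q''(\theta'))$, where $Q''$ denotes the last $d-d'$ coordinates of $Q$. This limit is a diffeomorphism fixing $0$.

Fix a simplex $\Delta\subset[-1,1]^d$ with vertices $\theta^0,\dots,\theta^d$ and with $0$ in its interior, and fix $\varepsilon$ small. By degree theory, for all small $\delta>0$:

$(*)$ every continuous map $\Delta\to K$ within distance $\delta$ of $\theta\mapsto g_{\xi_\theta}(b)$ takes the value $e$.

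At each time, $\xi_\theta=\sum u_iX_i$, where at most one $u_i$ is nonzero and $|u_i|\le1$. The weights $m_i:=1+u_i-\sum_j\lambda_ju_j$ then satisfy
$$0\le m_i\le2,\qquad\sum\lambda_im_i=1,\qquad\sum m_iX_i=\xi_\theta .$$
Consider the following countably many pairs $(F,m)$: the set $F_1$ with the weights of each vertex $\theta^j$, and each set $F_l$, $l\ge2$, with $m_i\equiv1$. The *target* $1_F\sum m_iX_i$ of such a pair is $\xi_{\theta^j}$ or $0$, respectively.

*(b) Approximation of the targets.* Put $\Theta_i:=(X_i,|X_i|,|w_i|)$. For each pair $(F,m)$, each half-open dyadic subinterval $P$ of $[a,b)$ and each $i$, write
$$\int_{P\cap F\cap\{\lambda_i=0\}}m_i\Theta_i\,dt=\sum_\nu c_\nu\Theta_i(t_\nu).\tag{9}$$
Here the sum is finite, $c_\nu\ge0$, and the nodes $t_\nu$ lie in the domain of integration. This is possible because the mean of an integrable function lies in the convex hull of its range.

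Insert an interval at each of the countably many nodes, with finite total length. This gives a nondecreasing Lipschitz surjection $\phi:[0,\ell]\to[a,b]$ which is constant on the inserted intervals and has $\phi'=1$ a.e. elsewhere.

Call $\eta:[0,\ell]\to W$ *pure* at $\tau$ if $(\phi'(\tau),\eta(\tau))=c\,(\lambda_i,X_i)(\phi(\tau))$ for some $i$ and some $c\ge0$. At a.e. such $\tau$,
$$w_\eta:=(y\circ\phi)'+\eta(y\circ\phi)=c\,w_i\circ\phi\in\mathcal C .$$

Fix a pair $(F,m)$ with target $\xi$, and a dyadic generation. For each $P$ of this generation, apply Liapunov's theorem [8, Ch. 16] with the weights $\lambda_im_i$. It gives a partition of $P\cap F$ into measurable sets $P_i\subset\{\lambda_i>0\}$ with
$$\sum_i\int_{P_i}\frac{\Theta_i}{\lambda_i}\,dt=\sum_i\int_{P\cap F\cap\{\lambda_i>0\}}m_i\Theta_i\,dt .$$
Off the inserted intervals, put $\eta:=(X_i/\lambda_i)\circ\phi$ on $\phi^{-1}(P_i)$. Divide each inserted interval into one part for each index $i$. For each term of (9), let $\eta$ be constant, with integral $c_\nu X_i(t_\nu)$, on the $i$-th part of $\phi^{-1}(t_\nu)$. Put $\eta:=0$ elsewhere.

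Then $\eta$ vanishes outside $\phi^{-1}(F)$, is pure a.e. on this set, and satisfies
$$\|\eta\|_1\le2\int_F\sum|X_i|\,dt,\qquad\int_{\phi^{-1}(F)}|w_\eta|\,d\tau\le2\int_F\sum|w_i|\,dt.\tag{10}$$
The first bound also holds on each $\phi^{-1}(P)$, with $F$ replaced by $P\cap F$. The functions $\eta$ and $(\xi\circ\phi)\phi'$ have the same integral over each $\phi^{-1}(P)$. Therefore $\|\eta-(\xi\circ\phi)\phi'\|_*\to0$ as the generation increases.

*(c) Closing the loop.* Let $\eta^{1,j}$ be such an approximation for the vertex $\theta^j$. For $\theta\in\Delta$ with barycentric coordinates $\beta_j$, put $\eta^1_\theta(\tau):=\eta^{1,j}(\tau)$ when the fractional part of $k\tau$ lies in $[\sum_{i<j}\beta_i,\sum_{i\le j}\beta_i)$.

The map $\theta\mapsto\eta_\theta^1$ is continuous into $L^1$, with a bound independent of $k$ and of the generation. As $k\to\infty$, we have $\|\eta^1_\theta-\sum\beta_j\eta^{1,j}\|_*\to0$ uniformly in $\theta$; this is clear for step functions, and follows in general by density. By (8), we can thus make $g^1_\theta:=g_{\eta^1_\theta}$ uniformly $\delta/2$-close to $g_{\xi_\theta}\circ\phi$.

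Next choose successively approximations $\eta^l$ of the target $0$ on $F_l$, $l\ge2$. By (8) and (10), this can be done so that
$$g^l_\theta:=g_{\eta^1_\theta+\eta^2+\dots+\eta^l}$$
is uniformly $2^{-l}\delta$-close to $g_\theta^{l-1}$. The limit $g_\theta(\tau)$ is continuous in $(\theta,\tau)$. By $(*)$, there is $\theta$ with $g_\theta(\ell)=e$.

For this $\theta$, put $\eta:=\eta^1_\theta+\sum_{l\ge2}\eta^l$, which is pure a.e. The curves $g^l_\theta\cdot(y\circ\phi)$ are absolutely continuous. Their speeds are bounded by $|(y\circ\phi)'|+|w_\eta|$, which is integrable by (10), and their velocities converge a.e. to $g_\theta\cdot w_\eta\in\mathcal C$.

Hence $z:=g_\theta\cdot(y\circ\phi)$ is absolutely continuous, has the required endpoints, and satisfies $z'\in\mathcal C$ a.e. It is as close to $y\circ\phi$ as we wish, since $\varepsilon$ and $\delta$ can be taken arbitrarily small. $\square$

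**Proposition 6** *If $y$ has a $\Gamma$-splitting, and the orbit $\Gamma y(t)$ is commutative for a.e. $t$, then $y$ is correctable.*

**Proof:** We use induction on $\dim\Gamma$. Choose a splitting $(\lambda_i,X_i)$ whose span $W$ has maximal dimension. If $W\supset[\mathfrak g,\mathfrak g]$, then $W$ is a subalgebra and Proposition 5 applies. This covers the case $\dim\Gamma=0$.

Otherwise there is $p\in\mathfrak g^*$ which vanishes on $W$ but not on $[\mathfrak g,\mathfrak g]$. Then $\dim\Gamma_p<\dim\Gamma$. We shall verify the hypotheses for $\Gamma_p$.

Given another splitting $(\tilde\lambda_j,\tilde X_j)$, we can halve all members of both splittings and join the two families. This is again a splitting, so maximality gives
$$\tilde X_j(t)\in W,\qquad[X_i(t),\tilde X_j(t)]\in W\qquad\text{a.e.}$$
Let $\mathfrak h_t$ be the isotropy algebra of the point $y(t)$, and $\mathfrak k_t\subset\mathfrak h_t$ that of the vector $y'(t)$. The following are splittings:
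$$(\lambda_i/2,\ X_i/2\pm Z),\ \text{with both signs, for measurable }Z(t)\in\mathfrak h_t;$$
$$(\lambda_i,\ \mathrm{Ad}(\exp rZ)X_i),\ \text{for }r\in\mathbb Q\text{ and measurable }Z(t)\in\mathfrak k_t .$$
Let $Z(t)$ run through the orthogonal projections of a fixed basis of $\mathfrak g$ onto $\mathfrak h_t$, respectively $\mathfrak k_t$, and differentiate at $r=0$. We find, for a.e. $t$,
$$p(\mathfrak h_t)=0,\qquad\omega_p(\mathfrak h_t,X_i)=0,\qquad\omega_p(X_i,[Z,X_i])=0\quad\forall Z\in\mathfrak k_t.\tag{11}$$

The group $\Gamma_p$ acts properly on $E$. Its orbit type strata partition $E$ into countably many embedded submanifolds. The tangent space to a stratum is the sum of the tangent space to the orbit and the space fixed by the isotropy group [9, Ch. 2]. Apart from countably many times, each $t$ is a limit of other times at which $y$ lies in the same stratum. So $y'(t)$ is tangent to its stratum for a.e. $t$.

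Fix such a $t$, at which also (11) holds and the orbit is commutative. Let $H$ be the isotropy group of $y(t)$ in $\Gamma$. There is $\xi\in\mathfrak g_p$ such that $y'(t)-\xi(y(t))$ is fixed by $H_p$. Consequently the algebra $\mathfrak k$ of Proposition 3 (ii) is contained in $\mathfrak k_t$. By that proposition and (11), $X_i(t)\in\mathfrak h_t+\mathfrak g_p$.

Replace $X_i(t)$ by the element of $\mathfrak g_p$ of least norm which has the same value at $y(t)$. This operation is linear in $X_i(t)$ and measurable in $t$, so it produces a $\Gamma_p$-splitting. By Proposition 3 (i), $\Gamma_py(t)$ is commutative for a.e. $t$. The induction hypothesis completes the proof. $\square$

## 4 Main results

**Theorem 7** *Assume (H1)–(H3), and that the orbits of $G$ are commutative. For every $x\in\mathcal X_{A,B}$ with $I_c(x)<\infty$ and every $\varepsilon>0$, there is $\bar x\in\mathcal X_{A,B}$ with*
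$$I(\bar x)=I_c(x),\qquad\sup\operatorname{dist}(\bar x,x)<\varepsilon .$$
*In particular, if $I_c$ has a minimizer then so does $I$, and the two minima are equal.*

**Proof:** Take $E:=M\times\mathbb R^2$ and $\Gamma:=G\times\mathbb R^2$, where $\mathbb R^2$ acts by translations. By (6), the orbits of $\Gamma$ are commutative. Let $\mathcal C$ consist of the zero vectors and the positive multiples of the vectors $(v,1,L(s,v))$ with $L(s,v)<\infty$. Put
$$y(t):=\Big(x(t),\ t,\ \int_a^tL^{**}(x,x')\Big).$$

For a.e. $t$ there are $\alpha_i,v_i$, $i\le n+3$, satisfying (2)–(4) at $(s,v)=(x(t),x'(t))$. Where $L=L^{**}$ we take $v_i=v$. There are also $r_i\ge0$ with
$$v_i-r_iv\in T_s(Gs),\qquad\sum\alpha_ir_i=1 .$$
Indeed, the last equality follows from (2) if $v\notin T_s(Gs)$, and otherwise we can take $r_i=1$. All these conditions are Borel. By the Jankov–von Neumann theorem [12, 18.1], the choices can be made Lebesgue measurable in $t$.

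Put $\lambda_i:=\alpha_ir_i$ and $w_i:=\alpha_i(v_i,1,L(x,v_i))\in\mathcal C$. The $|w_i|$ are integrable by (2) and (4). The vectors $w_i-\lambda_iy'$ are tangent to the $\Gamma$-orbit and have sum zero. Their preimages of least norm in the Lie algebra give a $\Gamma$-splitting of $y$.

Let $z=(z_0,z_1,z_2)$ be given by Proposition 6, and reparametrize it by arc length. Then $z_1'>0$ a.e., so $z_1$ has an absolutely continuous inverse on $[a,b]$. The curve $\bar x:=z_0\circ z_1^{-1}$ belongs to $\mathcal X_{A,B}$, and $(z_2\circ z_1^{-1})'=L(\bar x,\bar x')$ a.e. Since $z$ and $y$ have the same endpoints, $I(\bar x)=I_c(x)$.

The distance estimate follows from the closeness of $z$ to $y\circ\phi$ and the uniform continuity of $x$. The last assertion follows from $I\ge I_c$. $\square$

For trivial $G$ this contains [5, Cor. 9].

**Corollary 8** *Assume (H1)–(H3), and that the orbits of $G$ are commutative.*

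*(i) If $L$ is lsc and superlinear, then $I$ attains its infimum for all boundary data.*

*(ii) Let $L$ be given by (1), where $\Omega$ is closed, the graph of $U$ and $f_0,A_0,B_0$ are Borel, and the infimum is attained when finite. If $I_c$ has a minimizer with finite value, then $(\mathcal{OCP})$ has a solution.*

**Proof:** In (i), $I_c$ has a minimizer, so Theorem 7 applies. In (ii), let $\bar x$ minimize $I$. By measurable selection there is an admissible control $\bar u$ with $f_0(\bar x,\bar u)=L(\bar x,\bar x')$ a.e. For every admissible pair, $J(x,u)\ge I(x)\ge I(\bar x)=J(\bar x,\bar u)$. $\square$

**Theorem 9** *Suppose that $G$ is not transitive and has a non-commutative orbit. Then there are a $C^\infty$ superlinear lagrangian satisfying (H1)–(H3), and boundary data, for which $I$ has no minimizer.*

**Proof:** Let $G/H$ be a principal orbit, with base point $o$. Every isotropy group contains a conjugate of $H$, so $G/H$ is not commutative, by section 2. This orbit has an invariant neighbourhood $G/H\times\mathcal D$, where $\mathcal D$ is a ball about $0$ in $\mathbb R^k$ on which $G$ acts trivially [9, Ch. 2]. As $G$ is not transitive, $k\ge1$.

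We use the notation of section 2 with $\Gamma=G$. By an invariant cut-off, replace the metric with a uniformly equivalent one which, near $G/H\times\{0\}$, is the product of the metric given by $\mathfrak m$ and the Euclidean one. Let $r$ be the first coordinate in $\mathcal D$. A velocity at a point over $go\in G/H$ has a component $g\cdot w$ along $G/H$, with $w\in\mathfrak m$ defined up to $H$, and a component $\rho$ along $r$.

*(a) The reference arc.* Points with principal $H$-orbit are open and dense in $\mathfrak m$, and some Poisson bracket is nonzero on an open set. So there are a principal unit vector $p_0$ and orthonormal $X,Y\in S_{p_0}$ with $\omega_{p_0}(X,Y)>0$.

Define the skew operator $D_p$ on $\mathfrak m$ by $\langle D_p\,\cdot,\cdot\rangle=\omega_p$. With dots denoting $d/dr$, solve
$$\dot p=D_pp,\quad p(0)=p_0,\qquad\qquad\dot\gamma=\gamma p,\quad\gamma(0)=e .$$
Then $|p(r)|=1$. By equivariance, the stabilizer of $p(r)$ in $H$ does not depend on $r$. For small $r$ it fixes $S_{p(r)}$ pointwise, since $p(r)$ is principal.

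Fix a small $\delta\in(0,1/8)$. For small $r$, each $w$ at distance less than $4\delta$ from $Hp(r)$ has the form $w=h\hat w$, with $h\in H$ and $\hat w=p(r)+\sigma$. Here $\sigma=\sigma(r,w)\in S_{p(r)}$ is smooth and $H$-invariant, and $|\sigma|$ is that distance.

The vector $\sigma$ is normal to $H\hat w$ at $\hat w$, and these orbits form a compact smooth family of embedded submanifolds. So $|\langle\sigma,w-\hat w\rangle|\le C|\sigma||w-\hat w|^2$. For $\delta$ small enough it follows that
$$\langle p,w-\hat w\rangle=-\tfrac12|w-\hat w|^2-\langle\sigma,w-\hat w\rangle\le-\tfrac14|w-\hat w|^2.\tag{12}$$

*(b) The lagrangian.* Let $\nu(r)$ be the normalized projection of $X+\mu_1rY$ onto $S_{p(r)}$, where $\mu_1$ will be chosen later. Put
$$v_\pm:=p\pm\delta\nu,\qquad d(r,w):=\min_\pm|w-v_\pm(r)|.$$
Take a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,2\delta]$ and to $0$ on $[3\delta,\infty)$. Define
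$$\psi(r,w):=\chi_0(|\sigma|)\Big(|\sigma-\delta\nu|^2|\sigma+\delta\nu|^2-\tfrac12|\sigma|^2\Big),$$
extended by $0$ where $\sigma$ is not defined.

We have $\frac12|\sigma|^2+\psi\ge c\min_\pm|\sigma\mp\delta\nu|^2$ and $\frac12|w-p|^2-\frac12|\sigma|^2=-\langle p,w-\hat w\rangle$. Where $\sigma$ is not defined, $|w-p|\ge4\delta$. Together with (12), this gives, for all $w$,
$$\tfrac12|w|^2+\psi(r,w)\ge\langle p,w\rangle-\tfrac12+c\,d^2,\qquad\text{with equality at }w=v_\pm .\tag{13}$$
The constant $c>0$ depends only on $\delta$.

Let $\chi:\mathcal D\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in a sufficiently small ball. Set
$$L(s,v):=\tfrac12|v|^2+\chi\,\psi(r,w).$$
This function is smooth and $G$-invariant, and $L-\frac12|v|^2$ is bounded. It is nonnegative because $|\sigma|\le|w|$.

If $v^\top,v^\perp$ are the components of $v$ tangent and normal to the orbit, then $L(s,v)=\frac12|v^\perp|^2+L(s,v^\top)$. Hence (2) can be achieved with all $v_i\in v+T_s(Gs)$, and (H1)–(H3) hold.

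*(c) A calibration.* Near $o$, write the $G/H$-component of a point as $\gamma(r)\exp(q)\,o$, with $q\in\mathfrak m$ small. Along any absolutely continuous curve, $w$ is the $\mathfrak m$-component of the logarithmic derivative of $\gamma(r)\exp q$. Putting $\zeta:=w-\rho p$, we obtain
$$q'=\zeta+\rho\,\overline{[q,p]}+\tfrac12\overline{[q,\zeta]}+O\big(|q|^2(|\rho|+|w|)\big).\tag{14}$$
Define symmetric operators $R(r)$ on $\mathfrak m$, and a function $\Phi$, by
$$R:=\tfrac12(D_p\nu\otimes\nu+\nu\otimes D_p\nu)-\mu_2r\,(\mathrm{Id}-\nu\otimes\nu),\qquad\Phi:=\langle p,q\rangle+\tfrac12\langle Rq,q\rangle .$$
Then $R\nu=\frac12D_p\nu$, and $R(0)$ does not depend on $\mu_1,\mu_2$.

We work in a neighbourhood of $(o,0)$, depending on $\mu_1$ and $\mu_2$, in which $\chi=1$, $\|R\|\le\|R(0)\|+1$, $|q|\le1$ and $\|\dot R\||q|\le1$. The constants $C,C_1$ below, and those implied by $O(\cdot)$, are then independent of $\mu_1,\mu_2$.

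By (14) and the equation for $p$, the terms $\rho\langle\dot p,q\rangle$ and $\rho\,\omega_p(q,p)$ cancel in $\Phi'$. This leaves
$$\Phi'=\langle p,\zeta\rangle+\big\langle q,(R-\tfrac12D_p)\zeta\big\rangle+\tfrac\rho2\langle\dot Rq,q\rangle+O\big(|q|^2(|\rho|+|w|)\big).$$
Now $\zeta=\pm\delta\nu+(w-v_\pm)+(1-\rho)p$, and $R-\frac12D_p$ annihilates $\nu$. Therefore
$$\begin{aligned}\Phi'&\le\langle p,\zeta\rangle+\tfrac12\langle\dot Rq,q\rangle+C|q|\big(|q|+d+|\rho-1|\big)\\&\le\langle p,\zeta\rangle+\tfrac12\langle\dot Rq,q\rangle+C_1|q|^2+\tfrac c2d^2+\tfrac14(\rho-1)^2.\end{aligned}\tag{15}$$

Differentiating the definition of $R$, and using $\langle D_p\nu,\nu\rangle=0$, we find
$$\langle\dot R(0)X,X\rangle=-\omega_{p_0}(X,\dot\nu(0))=-\mu_1\,\omega_{p_0}(X,Y)+C_2,$$
with $C_2$ independent of $\mu_1,\mu_2$. Choose $\mu_1$ so that this number is less than $-2C_1-3$. Then choose $\mu_2$ so large that $\dot R(0)\le-(2C_1+3)\,\mathrm{Id}$. After shrinking the neighbourhood, we have $\frac12\langle\dot Rq,q\rangle\le-(C_1+1)|q|^2$.

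By (13),
$$L\ge\langle p,\zeta\rangle+2\rho-1+\tfrac12(\rho-1)^2+c\,d^2 .$$
Combining this with (15), along every curve in the neighbourhood we have
$$L(x,x')\ge\Phi'+2\rho-1+|q|^2+\tfrac c2d^2+\tfrac14(\rho-1)^2.\tag{16}$$

*(d) Non-attainment.* Take $a=0$, $A=(o,0)$ and $B=(\gamma(b)o,(b,0,\dots,0))$, with $b>0$ small. Since $L-\frac12|v|^2$ is bounded, any $x\in\mathcal X_{A,B}$ with $I(x)\le b$ has length $O(b)$. It therefore stays in the neighbourhood.

For such an $x$, $\Phi$ vanishes at both ends and $\int_0^b(2\rho-1)\,dt=b$. Integrating (16) forces $q=0$, $\rho=1$ and $d=0$ a.e. But $q=0$ and $\rho=1$ give $w=p$, and then $d=\delta$. This contradiction shows that $I(x)>b$ for every $x\in\mathcal X_{A,B}$.

On the other hand, let $\varsigma_j$ be the sawtooth function with slopes $\pm1$, period $b/j$ and $\varsigma_j(0)=0$. Consider the curve with $\mathcal D$-component $(t,0,\dots,0)$ and $q(t)=\delta\varsigma_j(t)\nu(t)$. It belongs to $\mathcal X_{A,B}$, and $w=v_\pm+O(1/j)$ by (14). By the equality case of (13), its cost is
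$$\int_0^b\big(1+\delta\varsigma_j'\langle p,\nu\rangle\big)\,dt+O(1/j)\longrightarrow b .$$
Thus $\inf I=b$, and the infimum is not attained. $\square$

**Theorem 10** *If $G$ is not transitive, the following are equivalent:*

*(a) all orbits of $G$ are commutative spaces;*

*(b) for every $L$ satisfying (H1)–(H3) and all boundary data, existence of a minimizer of $I_c$ implies existence of a minimizer of $I$;*

*(c) for every smooth superlinear $L$ satisfying (H1)–(H3), $I$ has a minimizer for all boundary data.*

**Proof:** Theorem 7 gives (a)$\Rightarrow$(b), the direct method gives (b)$\Rightarrow$(c), and Theorem 9 gives (c)$\Rightarrow$(a). $\square$

## 5 Examples of application

**Example 11** *(A system with drift.)* Let the state be a nonzero quaternion, and the control $u=(u_1,u_2,u_3)$ an imaginary quaternion. Consider
$$x'=x+xu,\qquad f_0(s,u)=\varphi(|s|,u),$$
where $\varphi\ge0$ is lsc and superlinear in $u$, uniformly in $|s|$. Through $r=\log|x|$ we identify the state space with the Riemannian product $S^3\times\mathbb R$. Then $r'=1$.

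The drift is not in the range of $B_0$, so the almost convexity of [4] would require $\varphi$ to be convex in $u$. However, the problem is invariant under left multiplication by $SU(2)$, and admissible velocities at a point differ by vectors tangent to the orbit. Hence (H1)–(H3) hold for every such $\varphi$.

If $\varphi$ depends on $u$ only through $u_1$ and $u_2^2+u_3^2$, then right multiplications by $e^{i\vartheta}$ are symmetries too. The group becomes $U(2)$, and the orbits $U(2)/U(1)$ are commutative. By Corollary 8, a solution exists whenever some admissible pair has finite cost, with no convexity assumption on $\varphi$.

Without this extra symmetry, the orbits $SU(2)/\{e\}$ are not commutative. The minimizing sequence in the proof of Theorem 9 has $r'=1$. That proof therefore yields a smooth $\varphi$, with $\varphi-\frac12|u|^2$ bounded, and boundary data for which the infimum is finite and not attained.

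**Example 12** *(Rotation invariant integrals.)* Let $G=SO(n)$, $n\ge2$, act on $\mathbb R^n$, or let $G=U(k)$ act on $\mathbb C^k$. Let $L\ge0$ be invariant, lsc and superlinear. Assume only that, for every $s$,
$$L^{**}(s,\cdot)\big|_{T_s(Gs)}=\big(L(s,\cdot)\big|_{T_s(Gs)}\big)^{**}.\tag{17}$$
Then $I$ attains its infimum for all boundary data.

To check (H3), let $s\ne0$. For $v$ tangent to the orbit, use (17). Otherwise suppose, say, that $v$ has positive radial component, and take any decomposition (2). Group the $v_i$ of negative radial component with a suitable fraction of those of positive radial component, so that their barycentre is tangent to the orbit. By (17), this group can be replaced with tangent vectors without increasing the cost. All radial components are then nonnegative, which is (3). At $s=0$ the function $L(0,\cdot)$ is radial, and the same argument applies on the line through $v$.

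For $n=1$ and trivial $G$, condition (17) becomes $L^{**}(s,0)=L(s,0)$, the familiar hypothesis of the scalar theory (see e.g. [11]).

**Example 13** *(A bang-bang principle.)* Let $G$ act transitively on $M$, with $M$ commutative. Let $K(t,s)\subset T_sM$ be $G$-invariant, with Borel graph, and bounded by an integrable function of $t$. Then the inclusions
$$x'\in K(t,x)\qquad\text{and}\qquad x'\in co\,K(t,x)$$
have the same attainable sets.

Indeed, write a relaxed velocity measurably as $x'=\sum\alpha_iv_i$, with $v_i\in K(t,x)$. Apply Proposition 6 to $y=(x,t)$, with $\Gamma=G$, $\lambda_i=\alpha_i$, $w_i=\alpha_i(v_i,1)$, and the cone generated by $K\times\{1\}$. Then reparametrize by time, as in Theorem 7.

For translations of $\mathbb R^n$, this is the classical consequence of Liapunov's theorem. It now holds on every Riemannian symmetric space. For instance, it applies to curves of positive definite matrices under any bounded Borel time-dependent constraint on the eigenvalues of $x^{-1}x'$.

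## References

[1] A. A. Agrachev and Yu. L. Sachkov, *Control theory from the geometric viewpoint*, Springer, Berlin 2004.

[2] N. Augier, D. Henrion, M. Korda and V. Magron, Symmetry reduction and recovery of trajectories of optimal control problems via measure relaxations, arXiv:2307.03787.

[3] A. Bressan and B. Piccoli, A Baire category approach to the bang-bang property, *J. Diff. Eqs.* 116, 1995, pp. 318–337.

[4] C. Carlota and S. Chá, *An existence result for non-convex optimal control problems*.

[5] C. Carlota and A. Ornelas, Existence of vector minimizers for nonconvex 1-dim integrals with almost convex Lagrangian, *J. Diff. Eqs.* 243, 2007, pp. 414–426.

[6] A. Cellina and G. Colombo, On a classical problem of the calculus of variations without convexity assumptions, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7, 1990, pp. 97–106.

[7] A. Cellina and A. Ornelas, Existence of solutions to differential inclusions and to time optimal control problems in the autonomous case, *SIAM J. Control Optim.* 42, 2003, pp. 260–265.

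[8] L. Cesari, *Optimization – theory and applications*, Springer, New York 1983.

[9] J. J. Duistermaat and J. A. C. Kolk, *Lie groups*, Springer, Berlin 2000.

[10] I. Ekeland and R. Temam, *Convex analysis and variational problems*, North-Holland, Amsterdam 1976.

[11] N. Fusco, P. Marcellini and A. Ornelas, Existence of minimizers for some non convex one-dimensional integrals, *Portugal. Math.* 55, no. 2, 1998.

[12] A. S. Kechris, *Classical descriptive set theory*, Springer, New York 1995.

[13] L. W. Neustadt, The existence of optimal controls in the absence of convexity conditions, *J. Math. Anal. Appl.* 7, 1963, pp. 110–117.

[14] L. G. Rybnikov, On the commutativity of weakly commutative Riemannian homogeneous spaces, *Funct. Anal. Appl.* 37, 2003, pp. 114–122.

[15] H. J. Sussmann, The "bang-bang" problem for certain control systems in $GL(n,\mathbb R)$, *SIAM J. Control* 10, 1972, pp. 470–476.

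[16] È. B. Vinberg, Commutative homogeneous spaces and co-isotropic symplectic actions, *Russian Math. Surveys* 56, 2001, pp. 1–60.

[17] J. Warga, *Optimal control of differential and functional equations*, Academic Press, New York 1972.

[18] O. Yakimova, *Gelfand pairs*, Dissertation, Bonner Math. Schriften 374, Bonn 2005.
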